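# Can Covariate Shift Help All the Way Around? Entropy and Cycles in Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift can lower a model's test error. We ask whether it can do so in both directions, or all the way around a cycle of distributions, with each one training a model that is tested on the next. We answer this for high-dimensional random feature regression with Gaussian covariates of a common scale. Exactly three families of models have no such cycles. For these we find an explicit entropy that every helpful shift must decrease. In every other model, any generic covariance can be carried to any other by a finite chain of strictly helpful shifts. Cycles persist under optimal in-distribution regularization at every finite overparameterization ratio. A shift nevertheless cannot help in both directions when the label noise is at most twice the effective ridge, and the constant two is sharp. Finally, for Bayes-tuned kernel regression we prove the entropy inequality for the test log-loss at every sample size, for general kernels and covariate distributions.

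## 1 Introduction

Robustness to distribution shift is often reported as a table. One collects several domains, trains a model on each, and evaluates every model on every domain. Theory usually describes a single row or a single column of this table, by fixing one distribution and varying the other.

Tripuraneni, Adlam and Pennington (2021), henceforth TAP, gave an exact description of a row for random feature regression. They also introduced a partial order that sorts test distributions into easier and harder ones, and showed that some shifts improve performance. This vocabulary suggests that distributions lie on a scale of difficulty, and that a helpful shift moves down the scale. Their order, however, is defined relative to the training distribution. Nothing in it forces different rows of the table to agree.

In this paper we ask whether they do. If a model trained on $A$ finds $B$ easier than its own data, must a model trained on $B$ find $A$ harder? Can $B$ be easier than $A$, $C$ easier than $B$, and so on until we are back at $A$? The two questions turn out to have different answers.

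### 1.1 Summary of contributions

After fixing notation in Sec. 2, treating linear regression in Sec. 3 and giving definitions in Sec. 4, we:

1. Classify the random feature models that have no cycle of helpful shifts, and prove an entropy inequality for them (Thm. 5.1);
2. Show that in all remaining models, helpful shifts connect every generic covariance to every other, so that no scale of difficulty exists (Thm. 5.2);
3. Prove that no shift helps in both directions when $\sigma_\varepsilon^2\le 2\gamma_{\rm eff}$, at any width, and that the constant is sharp (Thm. 5.3);
4. Show that optimal regularization does not remove cycles at finite width (Thm. 6.1), although it restores TAP's hardness order at every noise level (Prop. 6.1), which answers a question in their Sec. 7.2;
5. Prove a finite-sample, distribution-free entropy inequality for Bayes-tuned kernel regression (Thm. 7.1).

### 1.2 Related work

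That a single shift can help is well established. González and Abu-Mostafa (2015) showed that mismatched training distributions can beat matched ones, and Medvedev et al. (2025) showed that this is generic for mixtures. Canatar et al. (2021) optimized training and test measures in kernel regression. Mallinar et al. (2024) classified beneficial and malignant shifts for minimum-norm interpolation, and Patil et al. (2024) studied the optimal ridge out of distribution. These works consider one source and one target at a time. We know of no earlier result on reversing or chaining shifts in these models.

Our starting point is TAP's error formula. We write it in terms of effective degrees of freedom, as Bach (2024) and Simon et al. (2024) do without shift. The link between cycles and non-integrable one-forms goes back to Carathéodory (1909). In consumer theory it appears in the Ville axioms (Hurwicz and Richter, 1979), and the differential criterion we use against two-cycles appears in Kihlstrom et al. (1976). We borrow these ideas and prove the versions we need.

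Mutual information is concave in the signal-to-noise ratios of Gaussian channels (Payaró and Palomar, 2009). Section 7 needs concavity in the *sampling distribution* instead. Kireeva and Mourrat (2023) expressed the relevant second derivative through conditional mutual informations and showed that concavity fails for general channels. We use the same expansion and show that it has a sign for Gaussian processes.

## 2 Preliminaries

### 2.1 Problem setup and notation

The training data are $m$ independent covariates $\mathbf x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{n_0}$. The labels are $\beta^\top\mathbf x_i/\sqrt{n_0}+\varepsilon_i$, where $\beta\sim\mathcal N(0,I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. The predictor is kernel ridge regression with ridge $\gamma$ and kernel
$$n_1^{-1}\,\sigma(W\mathbf x/\sqrt{n_0})^\top\sigma(W\mathbf x'/\sqrt{n_0}),$$
where $W\in\mathbb R^{n_1\times n_0}$ is standard Gaussian. Test covariates are drawn from $\mathcal N(0,\Sigma^*)$.

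The dimensions diverge with $n_0/m\to\phi\in(0,\infty)$ and $m/n_1\to q$. Thus $1/q$ is the overparameterization ratio. As in TAP, the ridgeless case $\gamma=0$ and the infinite-width case $q=0$ are limits taken afterwards.

Write $\overline{\mathrm{tr}}$ for the normalized trace and $\langle M\rangle=\phi\,\overline{\mathrm{tr}}\,M$. Fix a scale $s>0$, and let $\mathcal M_n$ be the set of positive definite $n\times n$ matrices with $\overline{\mathrm{tr}}\,\Sigma=s$. For $\Sigma,\Sigma^*\in\mathcal M_n$, let $E(\Sigma,\Sigma^*)$ be the limiting test error against noiseless labels when the covariances are $\Sigma\otimes I_N$ and $\Sigma^*\otimes I_N$ and $N\to\infty$. The matrices need not commute. The error against noisy labels is
$$R(\Sigma,\Sigma^*)=\sigma_\varepsilon^2+E(\Sigma,\Sigma^*).$$

### 2.2 Assumptions

The activation satisfies TAP's regularity assumption: it is differentiable almost everywhere, and $\sigma,\sigma'$ grow at most exponentially. For $z\sim\mathcal N(0,s)$ put
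$$\rho=(\mathbb E[z\sigma(z)]/s)^2,\qquad \omega=\mathbb V[\sigma(z)]/\rho-s,\qquad \gamma_{\rm eff}=\gamma/\rho+\omega .$$
We assume $\rho,\omega>0$, as for ReLU. We also assume $\gamma,q\ge0$ and exclude the interpolation threshold $(\gamma,q)=(0,1)$. A *model* is a choice of $(\phi,q,\gamma,\sigma,\sigma_\varepsilon^2,s)$.

### 2.3 The limiting test error

For $x>0$ define
$$U=(I+x\Sigma/\phi)^{-1},\qquad P=I-U,\qquad d_1=x\omega+\langle P\rangle,\qquad d_2=\langle P^2\rangle,$$
$$a=1-d_1,\qquad b=1-qd_1,\qquad e=d_1-d_2,\qquad \delta=x(\sigma_\varepsilon^2-\omega).$$
Let $x=x(\Sigma)$ be the unique solution of
$$x\gamma/\rho=ab,\qquad a,b\ge0, \tag{1}$$
and set $D=ab+(b+qa)e>0$. The derivative of $x\gamma/\rho-ab$ in $\log x$ equals $D$ at the solution, so $x$ depends smoothly on $(\Sigma,\gamma,q)$.

**Theorem 2.1** (TAP, Thm. 5.1 and Cors. 5.1–5.2, for equal scales). *With $u_j=\overline{\mathrm{tr}}(\Sigma^*U^j)$,*
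$$E(\Sigma,\Sigma^*)=u_2+\frac{qe(d_1+\delta)(\omega+u_1)+b(e+\delta)(u_1-u_2)+qad_2(\omega+u_2)}{D}.$$

In TAP's notation, $a=\gamma\tau$, $b=\gamma\bar\tau$, $d_1=x(\omega+\mathcal I_{1,1})$, $d_2=x^2\mathcal I_{2,2}$, $e=x(\omega+\phi\mathcal I_{1,2})$ and $x^2/D=-\rho\,\partial x/\partial\gamma$. The test functionals are $u_1=\mathcal I^*_{1,1}$, $u_2=\phi\mathcal I^*_{1,2}$ and $u_1-u_2=x\mathcal I^*_{2,2}$. This theorem is our only input from random matrix theory.

## 3 Motivating example: linear regression

For least squares with $\phi<1$ and $\sigma_\varepsilon^2>0$, TAP's Prop. 3.1 gives $E=\sigma_\varepsilon^2\frac{\phi}{1-\phi}\overline{\mathrm{tr}}(\Sigma^{-1}\Sigma^*)$. The weighted AM–GM inequality then yields
$$\frac{R(\Sigma,\Sigma^*)}{R(\Sigma,\Sigma)}=1-\phi+\phi\,\overline{\mathrm{tr}}(\Sigma^{-1}\Sigma^*)\ \ge\ \exp\big(\langle\log\Sigma^*\rangle-\langle\log\Sigma\rangle\big).$$
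A shift can therefore reduce the error only by reducing the differential entropy of the covariates, and a chain of such shifts never closes. We now ask how much of this survives regularization and random features.

## 4 Definition of helpful shifts and conservative models

An entry of the table can be compared with the diagonal entry in its row or in its column.

**Definition 4.1.** The shift $\Sigma\to\Sigma^*$ is *helpful* if $R(\Sigma,\Sigma^*)<R(\Sigma,\Sigma)$. It is *out-training* if $R(\Sigma,\Sigma^*)<R(\Sigma^*,\Sigma^*)$, that is, if $\Sigma$ is better training data for $\Sigma^*$ than $\Sigma^*$ itself. A *helpful chain* is a finite sequence $\Sigma_0\to\Sigma_1\to\dots\to\Sigma_J$ of helpful shifts with $J\ge1$. It is a *cycle* if $\Sigma_J=\Sigma_0$. Out-training chains and cycles are defined likewise.

**Definition 4.2.** A model is *conservative* if one of the following holds:

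- **(a)** $q=0$ and $\gamma_{\rm eff}=\sigma_\varepsilon^2$;
- **(b)** $\gamma=0$, $0<q<1$ and $\omega=\sigma_\varepsilon^2$;
- **(c)** $\gamma=0$ and $q>1$.

Case (a) is the optimally regularized kernel limit. In case (b) the model interpolates, and the implicit ridge of the activation matches the noise. Case (c) is underparameterized least squares on the features, at any noise level.

We also recall TAP's order. Given $\Sigma$ with spectral projections $\Pi_\lambda$, the covariance $\Sigma_1^*$ is *easier* than $\Sigma_2^*$ if $\mathrm{tr}(\Pi_\lambda\Sigma_1^*)/\mathrm{tr}(\Pi_\lambda\Sigma_2^*)$ is nondecreasing in $\lambda$.

## 5 Cycles of covariate shift in random feature regression

### 5.1 Main results

**Theorem 5.1.** *For a conservative model, define the entropy*
$$\Psi(\Sigma)=\langle\log(I+x\Sigma/\phi)\rangle+x\gamma_{\rm eff}-\log x+\mathbf 1_{q>1}\,(1-1/q)\log(1+q\delta).$$
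*Then $\exp\Psi$ is strictly concave on $\mathcal M_n$, and for all $\Sigma\ne\Sigma^*$,*
$$R(\Sigma,\Sigma^*)>R(\Sigma,\Sigma)\exp\big(\Psi(\Sigma^*)-\Psi(\Sigma)\big). \tag{2}$$
*Consequently, for all $\Sigma_1,\dots,\Sigma_J\in\mathcal M_n$ and every permutation $\varsigma$,*
$$\prod_iR(\Sigma_i,\Sigma_{\varsigma(i)})\ \ge\ \prod_iR(\Sigma_i,\Sigma_i). \tag{3}$$
*In particular, there are no helpful cycles and no out-training cycles.*

One domain may gain by using another's model. By (3), however, no reassignment of models to domains lowers the geometric mean of the errors.

Outside the three families the conclusion fails completely. Let $\Omega_n\subset\mathcal M_n$ be the set of matrices with at least four distinct eigenvalues. It is open and dense for $n\ge4$.

**Theorem 5.2.** *Suppose the model is not conservative and $n\ge4$. For every $\Sigma,\Sigma^*\in\Omega_n$ there is a helpful chain from $\Sigma$ to $\Sigma^*$. Every neighborhood of $\Sigma$ contains a helpful cycle through $\Sigma$. Both statements also hold for out-training chains and cycles.*

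For such a model, any score that never increases under a helpful shift is constant on $\Omega_n$. This applies to every model with finite width and positive ridge.

Both theorems come from one computation. Put
$$C_1=e+\delta(b+qe),\qquad C_2=a-\delta b,\qquad \kappa=\frac{C_2}{C_1},\qquad \vartheta=\frac{b}{b+qa}.$$
We show in App. A that $C_1>0$ and that the relative generalization gap is
$$\frac{R(\Sigma,\Sigma^*)}{R(\Sigma,\Sigma)}-1=G_\Sigma(\Sigma^*-\Sigma),\qquad G_\Sigma(H)=x\,\overline{\mathrm{tr}}\big[(U+\kappa U^2)H\big]. \tag{4}$$
Viewed as a one-form on $\mathcal M_n$, the gap has exterior derivative
$$\mathrm dG=\vartheta\kappa^2\ \mathrm d\log x\wedge \mathrm d d_2 . \tag{5}$$
The conservative models are those with $\vartheta\kappa^2\equiv0$. In all others, a suitably oriented loop in the $(\log x,d_2)$-plane yields a net gain, which can be spread over all steps of the loop.

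### 5.2 A shift cannot help both ways unless the noise is large

**Theorem 5.3.** *Suppose $\sigma_\varepsilon^2\le2\gamma_{\rm eff}$. For all $\Sigma\neq\Sigma^*$ in $\mathcal M_n$,*
$$R(\Sigma,\Sigma^*)\le R(\Sigma,\Sigma)\quad\Longrightarrow\quad R(\Sigma^*,\Sigma)>R(\Sigma^*,\Sigma^*).$$
*Conversely, suppose $\sigma_\varepsilon^2>2\gamma_{\rm eff}$. Then for $q=0$ and all sufficiently small $q>0$, there are $n$ and a pair in $\mathcal M_n$ for which the shift is helpful in both directions.*

A nonconservative model with moderate noise is thus consistent on every pair of domains, although its comparisons fit no global ranking.

The same threshold extends TAP's ordering of errors, which they proved for $\sigma_\varepsilon^2\le\omega$ (their Cor. 5.3).

**Corollary 5.1.** *If $\sigma_\varepsilon^2\le2\gamma_{\rm eff}$ and $\Sigma_1^*$ is easier than $\Sigma_2^*$, then $E(\Sigma,\Sigma_1^*)\le E(\Sigma,\Sigma_2^*)$.*

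## 6 Optimal regularization

So far all domains have shared one ridge. Now let each use $\gamma^{\rm opt}(\Sigma)$, the smallest minimizer of its in-distribution error over $\gamma\ge0$. At infinite width with $\sigma_\varepsilon^2\ge\omega$, this gives the conservative model (a), by TAP's Prop. 6.1. One might therefore blame cycles on poor tuning. At finite width this explanation is wrong.

**Theorem 6.1.** *Let $q>0$ and $n\ge5$, and train each model with the ridge $\gamma^{\rm opt}$ of its own training covariance. Then every nonempty open subset of $\mathcal M_n$ contains a helpful cycle and an out-training cycle.*

Tuning does put each row of the table in order. TAP asked whether optimal regularization preserves their ordering regardless of the noise. They proved this at infinite width and observed it numerically at finite width. It holds at every width, for both of their tuning rules.

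**Proposition 6.1.** *Let $q\ge0$ and $\sigma_\varepsilon^2\ge0$ be arbitrary. If $\Sigma_1^*$ is easier than $\Sigma_2^*$, then $E(\Sigma,\Sigma_1^*)\le E(\Sigma,\Sigma_2^*)$ at $\gamma^{\rm opt}(\Sigma)$, and $\inf_\gamma E(\Sigma,\Sigma_1^*)\le\inf_\gamma E(\Sigma,\Sigma_2^*)$.*

## 7 Beyond Gaussian covariates and high dimensions

The entropy inequality for model (a) has an exact counterpart that needs no asymptotics. Let $K$ be a measurable positive semidefinite kernel on any input space. Draw the target from a centered Gaussian process with covariance $K$, and add Gaussian label noise of variance $\sigma_\varepsilon^2>0$. Given $m\ge1$ inputs $X$, kernel regression with ridge $\sigma_\varepsilon^2$ has expected squared error
$$R_X(\mathbf x)=\sigma_\varepsilon^2+K(\mathbf x,\mathbf x)-K(\mathbf x,X)\big(K(X,X)+\sigma_\varepsilon^2I\big)^{-1}K(X,\mathbf x)$$
on a fresh label at $\mathbf x$. For covariate distributions $\pi,\pi^*$, define
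$$\mathcal L(\pi,\pi^*)=\mathbb E_{X\sim\pi^m,\ \mathbf x\sim\pi^*}\log R_X(\mathbf x),\qquad \Psi_m(\pi)=\frac{\mathbb E_{X\sim\pi^{m+1}}\log\det\big(K(X,X)+\sigma_\varepsilon^2I\big)}{m+1}.$$
Up to an additive constant, $\mathcal L/2$ is the expected test log-loss of the posterior predictive distribution.

**Theorem 7.1.** *On the distributions under which $\log(1+K(\mathbf x,\mathbf x))$ is integrable, $\Psi_m$ is concave and*
$$\mathcal L(\pi,\pi^*)-\mathcal L(\pi,\pi)\ \ge\ \Psi_m(\pi^*)-\Psi_m(\pi).$$
*Hence $\sum_i\mathcal L(\pi_i,\pi_{\varsigma(i)})\ge\sum_i\mathcal L(\pi_i,\pi_i)$ for every permutation $\varsigma$.*

Bayes optimality alone does not give this. Kireeva and Mourrat (2023, Sec. 2) exhibit two binary channels with equal output entropies, each of whose outputs is more informative about the other channel than about a fresh use of itself. Regard the two channels as two inputs and take $m=1$. The shift between them then lowers the Bayes log-loss in both directions.

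## 8 Conclusion

For random feature regression, "easier" and "harder" come from a scale of difficulty in exactly three families of models. Elsewhere, helpful shifts lead from every generic covariance to every other, even when the noise is small enough to rule out two-cycles.

Our random feature results assume a common covariance scale. The chains we construct may be long, with a small gain at each step. We have not determined the length of the shortest cycle, or the exact noise threshold for two-cycles at a given finite width.

## Appendix A. Useful identities

Put
$$e_0=\langle PU\rangle,\qquad T=\langle P^2U\rangle,\qquad L=e+\vartheta a,\qquad \chi=1+\vartheta\kappa .$$
Then $e=x\omega+e_0$, $D=(b+qa)L$ and $q\vartheta a=(1-\vartheta)b$. Since $\delta\ge-x\omega$ and $0<b+qe=1-qd_2\le1$,
$$0<T\le e_0\le C_1,\qquad 1+q\delta\ge b+qd_2>0. \tag{6}$$
Expanding the definitions gives
$$C_1=d_1+\delta-(1+q\delta)d_2,\qquad C_1+C_2=a+(1+q\delta)e,\qquad (1+q\delta)L=C_1+\vartheta C_2=\chi C_1. \tag{7}$$

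### A.1 The generalization gap

Collecting terms in Thm. 2.1 and using $b+qd_1=1$, we get
$$E(\Sigma,\Sigma^*)=\omega\Big(\frac{C_1+C_2}{D}-1\Big)+\frac{C_1u_1+C_2u_2}{D}. \tag{8}$$
When $\Sigma^*=\Sigma$, we have $xu_1=d_1-x\omega$ and $xu_2=e-x\omega$. Therefore $xR(\Sigma,\Sigma)=\delta+(C_1d_1+C_2e)/D$. Since $\delta D+C_2e=aC_1$,
$$R(\Sigma,\Sigma)=\frac{C_1}{xD}. \tag{9}$$
Equation (4) follows from (8) and (9).

If $\kappa\ge-1/2$, then $C_1u+C_2u^2$ is nondecreasing on $[0,1]$, so $C_1U+C_2U^2$ is a nonincreasing function of $\Sigma$. The Harris inequality, applied as in TAP's Lem. A.3, gives
$$\kappa\ge-\tfrac12\ \text{ and }\ \Sigma_1^*\text{ easier than }\Sigma_2^*\quad\Longrightarrow\quad E(\Sigma,\Sigma_1^*)\le E(\Sigma,\Sigma_2^*). \tag{10}$$

### A.2 First derivatives

Let a dot denote differentiation along a path with $\dot\Sigma=H$. At first we let $x$ vary arbitrarily along the path. Put
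$$\ell=\log x,\qquad k=-\dot\ell,\qquad w=\tfrac x\phi U^{1/2}HU^{1/2},\qquad v=w-kP,$$
$$\Phi=\langle\log(I+x\Sigma/\phi)\rangle+x\omega .$$
Then $\dot U=-U^{1/2}vU^{1/2}$, and so
$$\dot\Phi=\langle w\rangle-kd_1,\qquad \dot d_1=\langle Uw\rangle-ke,\qquad \dot d_2=2\langle PUv\rangle,\qquad\dot\delta=-k\delta. \tag{11}$$
Since $G(H)=\langle w\rangle+\kappa\langle Uw\rangle$,
$$G=\mathrm d\Phi-(d_1+\kappa e)\,\mathrm d\ell+\kappa\,\mathrm dd_1. \tag{12}$$

Now hold $\gamma$ fixed. Differentiating (1) gives $\dot d_1=\vartheta ak$. Hence
$$\langle Uw\rangle=kL,\qquad G(H)=\langle Pw\rangle+(1+\kappa)kL, \tag{13}$$
and (12) becomes
$$G=\mathrm d\Phi-f\,\mathrm d\ell,\qquad f=d_1+\kappa L. \tag{14}$$
By (1), $d_1$ is a function of $\ell$ alone, and therefore so are $a,b,\vartheta$ and $C_2$. Thus $f=f(\ell,d_2)$, and (7) gives
$$\frac{\partial f}{\partial d_2}=C_2\,\frac{(1+q\delta)L-C_1}{C_1^2}=\vartheta\kappa^2 .$$
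This proves (5).

### A.3 The derivative of the gap along a line

**Lemma A.1.** *Fix $\gamma$, and let $g(t)=G_{\Sigma+tH}(H)$. Then*
$$-\dot g=\langle w^2\rangle+2\kappa\big\langle U(w-kP)(w-\chi kP)\big\rangle+k^2\Gamma,\qquad \Gamma=\frac L{C_1}\big[(1+\kappa)L+q\delta(e-\vartheta a)\big]. \tag{15}$$

*Proof.* Differentiate (4) and use (13):
$$-\dot g=kg+\langle vw\rangle+2\kappa\langle Uvw\rangle-kL\dot\kappa=\langle w^2\rangle+2\kappa\langle Uvw\rangle+(1+\kappa)k^2L-kL\dot\kappa .$$
From (7), (11) and $\dot d_1=\vartheta ak$,
$$\dot C_1=k(L-C_1)-2(1+q\delta)\langle PUv\rangle,\qquad \dot C_2=k\big[\delta b-(1-q\delta)\vartheta a\big].$$
Therefore
$$C_1\dot\kappa=\dot C_2-\kappa\dot C_1=k\big[a-(1-q\delta)\vartheta a-\kappa L\big]+2\kappa(1+q\delta)\langle PUv\rangle .$$
Substituting this and applying the last two identities in (7) gives (15). ∎

## Appendix B. Proof of Theorem 5.1

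In cases (a) and (b) we have $C_2=0$, $q\delta=0$ and $\vartheta=1$. It follows that $\kappa=0$ and $\Gamma=C_1=L=e+a$. Also $f=d_1=1-x\gamma/\rho$. Put $z=1$ in these cases.

In case (c) we have $b=\vartheta=0$, $a=1-1/q$, $L=e$ and $\chi=1$. Put $z=1/(1+q\delta)$. Then $\kappa=az/e>0$, $\Gamma=e+az^2$, and $f=1-a\,q\delta/(1+q\delta)$.

In all three cases, integrating $f$ in (14) shows that $G=\mathrm d\Psi$. The middle term of (15) is nonnegative, so along any line
$$g=\langle Pw\rangle+k(e+az),\qquad -\dot g\ge\langle w^2\rangle+k^2(e+az^2).$$
Because $\langle P^2\rangle+e+a=1$, the Cauchy–Schwarz inequality gives $g^2\le-\dot g$. Equality would force $w\propto P$, that is, $H\propto\Sigma$. This is impossible for a nonzero traceless $H$.

The second derivative of $\exp\Psi$ along the line is $(\dot g+g^2)\exp\Psi$, which is therefore negative. The tangent-line bound with $H=\Sigma^*-\Sigma$ reads
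$$\exp\Psi(\Sigma^*)<\big(1+G_\Sigma(H)\big)\exp\Psi(\Sigma).$$
By (4), this is (2). Multiplying over $i$ cancels the entropies and gives (3). ∎

## Appendix C. Proof of Theorem 5.2

**Lemma C.1.** *Let $O$ be a coordinate neighborhood of $\Sigma_0$ with coordinates $(\Phi,\mathbf z)$. Let $h$ be a smooth function on $O\times O$ that vanishes on the diagonal. Suppose that its derivative in the second argument, on the diagonal, is $\mathrm d\Phi-\eta$, where $\eta$ is a one-form in $\mathbf z$ alone. Suppose also that $\mathrm d\eta$ does not vanish identically on any neighborhood of $\mathbf z(\Sigma_0)$. Then there are $\Sigma_1,\dots,\Sigma_J\in O$ with $\Sigma_J=\Sigma_0$ and $h(\Sigma_i,\Sigma_{i+1})<0$ for $0\le i<J$.*

*Proof.* Travel from $\mathbf z(\Sigma_0)$ to a nearby point where $\mathrm d\eta\ne0$, go around a small coordinate rectangle, and return by the same route. By Stokes' theorem, a suitable rectangle and orientation give an arbitrarily short polygonal loop $\mathbf z(t)$, $0\le t\le1$, with $c=\oint\eta>0$. Set
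$$\Phi(t)=\Phi(\Sigma_0)+\int_0^t\eta(\dot{\mathbf z})-ct .$$
The curve $\Sigma(t)$ with these coordinates is closed, and it stays in $O$ if the loop is short. On each smooth piece, $h(\Sigma(t),\Sigma(t+\epsilon))=-c\epsilon+O(\epsilon^2)$ uniformly in $t$. Any sufficiently fine partition that contains the corners gives the cycle. ∎

**The curvature is nonzero.** In a nonconservative model $b>0$, so $\vartheta>0$. If $\gamma=0$, then $q<1$ and $C_2=-\delta(1-q)\neq0$. If $\gamma>0$, then $a>0$, and (1) gives
$$C_2=a\big(1-b^2\rho(\sigma_\varepsilon^2-\omega)/\gamma\big).$$
For $q=0$ this is nonzero, because $\gamma_{\rm eff}\ne\sigma_\varepsilon^2$. For $q>0$ it vanishes for at most one value of $\ell$, because (1) makes $b$ strictly monotone in $\ell$. So $\vartheta\kappa^2>0$ for all but at most one $\ell$.

**Cycles exist locally.** By (11) and (13), the differentials of $\Phi,\ell,d_2$ span the same space as the functionals $H\mapsto\mathrm{tr}(U^jH)$, $j=1,2,3$. At a point of $\Omega_n$ the matrices $I,U,U^2,U^3$ are linearly independent, so these functionals are independent on traceless $H$. Hence $(\Phi,\ell,d_2)$ extends to a coordinate system $(\Phi,\mathbf z)$ on an arbitrarily small neighborhood in $\Omega_n$.

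Apply Lem. C.1 to $h=\log[R(\Sigma,\Sigma^*)/R(\Sigma,\Sigma)]$, for which $\eta=f\,\mathrm d\ell$ by (4) and (14). This gives a helpful cycle through the point.

For out-training cycles, take $h=\log[R(\Sigma,\Sigma^*)/R(\Sigma^*,\Sigma^*)]$. This adds $\mathrm d\log R(\Sigma,\Sigma)$ to $\eta$. By (9), that term is the differential of a function of $(\ell,d_2)$, so $\mathrm d\eta$ is unchanged and the lemma applies again.

**All points are connected.** Call two points of $\Omega_n$ equivalent if each can be reached from the other by a chain of the given kind. Every point lies on a cycle, so this is an equivalence relation. The inequalities in a cycle are strict, so its first or last point can be replaced by any nearby point. Each class is therefore open.

The matrices with simple spectrum are dense in $\Omega_n$, and they form a continuous image of the product of $SO(n)$ with a convex set. So $\Omega_n$ is connected, and there is only one class. ∎

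## Appendix D. Proofs of Theorem 5.3 and Corollary 5.1

### D.1 Small noise

By (1), the hypothesis $\sigma_\varepsilon^2\le2\gamma_{\rm eff}$ is equivalent to
$$\delta\le x\omega+2ab. \tag{16}$$
If $\delta\le0$, then $C_2\ge0$. If $\delta>0$, then (16) and $b\le1$ give
$$C_1+2C_2=e+2a-\delta+q\delta(d_1+e)\ \ge\ (1+q\delta)e_0+q\delta d_1>0. \tag{17}$$
In both cases $\kappa>-1/2$. With (10), this proves Cor. 5.1.

Let $H=\Sigma^*-\Sigma\ne0$ and define $g$ as in Lem. A.1. We will show that $\dot g<0$ at every zero of $g$ in $[0,1]$. It follows that $g(0)\le0$ implies $g(1)<0$. By (4), $R(\Sigma^*,\Sigma)/R(\Sigma^*,\Sigma^*)=1-g(1)$, so this proves the first part of the theorem.

Consider a zero of $g$. If $k=0$, then (15) gives $-\dot g=\langle(I+2\kappa U)w^2\rangle>0$. Otherwise we may assume $k=1$, since (15) is quadratic in $H$. Then (13) gives
$$\langle Pw\rangle=-(1+\kappa)L. \tag{18}$$

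**Case 1: $\kappa\ge0$.** Completing the square, the middle term of (15) satisfies
$$2\kappa\langle Uv(v-\vartheta\kappa P)\rangle\ \ge\ -\frac{\kappa(\vartheta C_2)^2T}{2C_1^2}.$$
We have $0\le\vartheta C_2\le L$. This follows from $C_2\le a$ when $\delta\ge0$, and from (7) when $\delta<0$. Since $T\le C_1$, the middle term is at least $-\kappa L^2/(2C_1)$. Using $|e-\vartheta a|\le L$ in $\Gamma$, we obtain
$$-\dot g\ \ge\ \langle w^2\rangle+\frac{L^2}{C_1}(1-q|\delta|).$$
For $\delta\le0$ this is positive by (6).

For $\delta>0$, combine (16) with $qd_2\le qd_1\le1$ and $b\,qd_1\le1/4$ to get
$$q\delta d_2\le e+a/2\le C_1+C_2=(1+\kappa)C_1 .$$
Cauchy–Schwarz and (18) now give $\langle w^2\rangle\ge(1+\kappa)^2L^2/d_2\ge q\delta L^2/C_1$. Hence $-\dot g\ge L^2/C_1>0$.

**Case 2: $\kappa=-r$ with $0<r<1/2$.** Here $\delta>0$ and $1-r\le\chi\le1$. Put $p=q\delta/(1+q\delta)\in[0,1)$. By (7), (17) and $e-\vartheta a=2e-L$,
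$$e_0+pd_1\le\frac{(1-2r)L}{\chi},\qquad \Gamma\ge\chi\big[(1-p)(1-r)L+p(2e_0-L)\big]. \tag{19}$$
The first two terms of (15) add up to
$$S=\langle(I-2rU)w^2\rangle+2r(1+\chi)\langle PUw\rangle-2r\chi T .$$
Add $2p[\langle Pw\rangle+(1-r)L]$, which is zero by (18). Then use $I-2rU\succeq P$ and complete the square:
$$S\ \ge\ -\big\langle P\,(r(1+\chi)U+pI)^2\big\rangle-2r\chi T+2p(1-r)L .$$

Let $M=2r\chi+r^2(1-\chi)^2$. As $r<1/2$, it is at least as large as both $2r\chi$ and $r^2(1+\chi)^2$. We also have $\langle PU^2\rangle+T=e_0$ and $\langle P\rangle\le d_1$. Together with the bound on $\Gamma$, these give $-\dot g\ge(1-p)B_0+pB_1$, where
$$B_0=\chi(1-r)L-Me_0,\qquad B_1=(2-2r-\chi)L-\big[M+2r(1+\chi)-2\chi\big]e_0-pd_1 .$$

For $B_0$, use (19), $M\le2r\chi+r^4$ and $\chi\ge1-r>1/2$:
$$\frac{\chi B_0}{L}\ \ge\ \chi\big[\chi(1-r)-2r(1-2r)\big]-r^4\ \ge\ \chi(1-4r+5r^2)-r^4\ \ge\ \frac1{10}-\frac1{16}>0 .$$

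The bracket in $B_1$ equals $2r-2\chi(1-2r)+r^2(1-\chi)^2$, which is at most $1+r^2(1-\chi)^2$. So (19) gives
$$\frac{\chi B_1}{L}\ \ge\ \chi(2-2r-\chi)-(1-2r)\big[1+r^2(1-\chi)^2\big]=(1-\chi)\big[2r-(1-\chi)-(1-2r)r^2(1-\chi)\big].$$
This is nonnegative because $0\le1-\chi\le r$. Since $p<1$, we conclude that $-\dot g>0$.

### D.2 Sharpness

Let $q=0$ and $\sigma_\varepsilon^2>2\gamma_{\rm eff}$. Equation (1) reads $x\gamma_{\rm eff}+\langle P\rangle=1$, so $1/(\gamma_{\rm eff}+s)\le x\le1/\gamma_{\rm eff}$. In particular, $C_2$ is bounded uniformly in $\Sigma$. The identity in (17) becomes
$$C_1+2C_2=e_0-x(\sigma_\varepsilon^2-2\gamma_{\rm eff}).$$

Take $\Sigma=\mathrm{diag}(2\epsilon,\epsilon,\dots,\epsilon,n(s-\epsilon))$, and obtain $\Sigma^*$ by exchanging its first two entries. Then $e_0\le\phi/(4n)+2x\epsilon$. For large $n$ and all small $\epsilon$, it follows that $C_1+2C_2$ is negative and bounded away from zero.

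Put $y_j=(1+jx\epsilon/\phi)^{-1}$. By (8),
$$R(\Sigma,\Sigma^*)-R(\Sigma,\Sigma)=\frac{\epsilon}{nD}(y_1-y_2)\big[C_1+C_2(y_1+y_2)\big].$$
This is negative for small $\epsilon$, since $y_1>y_2$ and both tend to $1$. Exchanging the two coordinates shows that the reverse shift has the same gap. Both strict inequalities persist for small $q>0$ by continuity. ∎

## Appendix E. Optimal regularization

Fix $\Sigma$. By (1), $x$ decreases strictly from a finite maximum to $0$ as $\gamma$ increases from $0$ to $\infty$. Let a prime denote $\partial/\partial\ell$ along this path. Then $U'=-PU$, $d_1'=e$, $d_2'=2T$ and $\delta'=\delta$. Hence
$$C_1'=C_1-2(1+q\delta)T,\qquad D'=-2qe^2-2(b+qa)T .$$
With (7) and (9), this gives
$$\big(\log R(\Sigma,\Sigma)\big)'=\frac2D\big(qe^2-b\kappa T\big). \tag{20}$$

As $x\to0$ we have $e\asymp x$, $T\asymp x^2$, $C_1\asymp x$ and $C_2\to1$, so (20) is negative for large $\gamma$. If $q\ge1$, then $b\to0$ as $\gamma\to0$, so (20) is positive for small $\gamma$. Thus $\gamma^{\rm opt}$ exists, and it is positive when $q\ge1$. Whether or not the minimum lies at $\gamma=0$, it satisfies
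$$b\kappa T\ge qe^2,\qquad\text{with equality if }\gamma^{\rm opt}>0. \tag{21}$$

### E.1 Proof of Theorem 6.1

The function $\gamma^{\rm opt}$ is semialgebraic by the Tarski–Seidenberg theorem, and a semialgebraic function on an open set is smooth on a dense open subset (Bochnak et al., 1998). So the given open set contains a nonempty open set $O$ on which the spectrum is simple, $\gamma^{\rm opt}$ is smooth, and either $\gamma^{\rm opt}\equiv0$ or $\gamma^{\rm opt}>0$ everywhere. By (21), $b\kappa>0$ on $O$.

If $\gamma^{\rm opt}\equiv0$, the same model is used throughout $O$. It is not conservative, because $b\kappa\neq0$. Theorem 5.2 then gives the cycles.

Suppose $\gamma^{\rm opt}>0$. Regard $(\Sigma,\ell)$ as free variables in $\mathcal M_n\times\mathbb R$. Up to the factor $x/n$, the $\Sigma$-gradients of $\Phi,d_1,d_2,T$ are
$$U,\qquad U^2,\qquad 2PU^2,\qquad (2P-3P^2)U^2 .$$
These are polynomials in $U$ of degrees one to four. Since $\Sigma$ has at least five distinct eigenvalues, they are independent modulo $I$. So $(\Phi,\ell,d_1,d_2,T)$ extends to a local coordinate system.

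By (21), the graph of the optimal $\ell$ over $O$ lies in the hypersurface $T=qe^2/(b\kappa)$, whose right side depends only on $(\ell,d_1,d_2)$. The graph has the same dimension as this hypersurface, so it is open in it. After shrinking $O$, the functions $(\Phi,\ell,d_1,d_2)$ therefore extend to coordinates on $O$.

Equations (4) and (12) hold for the tuned model, since (12) allows $x$ to vary arbitrarily. Thus $G=\mathrm d\Phi-\eta$ with
$$\eta=(d_1+\kappa e)\,\mathrm d\ell-\kappa\,\mathrm dd_1,$$
a form in $(\ell,d_1,d_2)$ alone. The coefficient of $\mathrm dd_1\wedge\mathrm dd_2$ in $\mathrm d\eta$ is
$$\partial\kappa/\partial d_2=\kappa(1+q\delta)/C_1>0 .$$
Lemma C.1 gives a helpful cycle. By (9), $R(\Sigma,\Sigma)$ is a function of $(\ell,d_1,d_2)$, so the lemma also gives an out-training cycle, as in App. C. ∎

### E.2 Proof of Proposition 6.1

At $\gamma^{\rm opt}$ we have $b>0$, so $\kappa\ge0$ by (21). The first claim follows from (10).

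For the second claim, we show that $E(\Sigma,\Sigma^*)'\ge0$ for every $\Sigma^*$ whenever $\kappa<0$. Put $c_j=C_j/D$ and $c=c_1+c_2$. Differentiating (8) gives
$$E'=\omega c'+\overline{\mathrm{tr}}\Big(\Sigma^*\big[(c_1'-c_1)PU+c'U^2-2c_2PU^2\big]\Big).$$
Suppose $\kappa<0$. Then $c_2<0$, $\delta>0$ and $c>0$. By (9) and (20), $c_1'-c_1=c_1(\log R(\Sigma,\Sigma))'\ge0$.

It remains to check $c'$. We have $(C_1+C_2)'=2q\delta e-2(1+q\delta)T$, and with (7) this gives
$$\tfrac12Dc'=qe(\delta+ec)+(1-\vartheta)C_2T/L .$$
The right side is nonnegative, because $(1-\vartheta)C_2\ge-(1-\vartheta)b\delta=-q\delta\vartheta a\ge-q\delta L$ and $T\le e$. Hence $E'\ge0$.

Starting from any ridge with $\kappa<0$, we can therefore decrease $x$ until $\kappa=0$ without increasing $E(\Sigma,\Sigma_2^*)$. Such a point is reached because $C_2\to1$ as $x\to0$. So the infimum of $E(\Sigma,\Sigma_2^*)$ may be taken over ridges with $\kappa\ge0$, and there (10) applies. ∎

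## Appendix F. Proof of Theorem 7.1

Let $\Lambda=\log\det(K(X,X)+\sigma_\varepsilon^2I)$, a symmetric function of $m+1$ inputs. It is bounded below, and Hadamard's inequality shows that it is integrable.

Put $\nu=\pi^*-\pi$ and $\pi_t=\pi+t\nu$. Then $F(t)=\Psi_m(\pi_t)$ is a polynomial in $t$, with
$$F'(t)=\int\Lambda\,\mathrm d\pi_t^{m}\,\mathrm d\nu,\qquad F''(t)=m\int\Lambda\,\mathrm d\pi_t^{m-1}\,\mathrm d\nu\,\mathrm d\nu .$$
By the Schur complement formula, $\Lambda$ is a function of the first $m$ inputs $X$ plus $\log R_X(\mathbf x_{m+1})$. Since $\nu$ has total mass zero,
$$F'(0)=\mathcal L(\pi,\pi^*)-\mathcal L(\pi,\pi).$$
It therefore suffices to show that $F''\le0$ on $[0,1]$.

Fix the first $m-1$ inputs, and let $c(\mathbf x,\mathbf x')$ be the posterior covariance of the target given their labels. Put
$$V(\mathbf x)=\sigma_\varepsilon^2+c(\mathbf x,\mathbf x),\qquad \varrho(\mathbf x,\mathbf x')=\frac{c(\mathbf x,\mathbf x')}{\sqrt{V(\mathbf x)V(\mathbf x')}}.$$
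The kernel $\varrho$ is positive semidefinite, and $\varrho(\mathbf x,\mathbf x')^2\le1-\sigma_\varepsilon^2/V(\mathbf x)<1$. As a function of the last two inputs,
$$\Lambda=\text{const}+\log V(\mathbf x)+\log V(\mathbf x')+\log\big(1-\varrho(\mathbf x,\mathbf x')^2\big).$$
Integration against $\nu\otimes\nu$ removes the first three terms and leaves
$$\iint\Lambda\,\mathrm d\nu\,\mathrm d\nu=-\sum_{j\ge1}\frac1j\iint\varrho^{2j}\,\mathrm d\nu\,\mathrm d\nu .$$
The exchange of sum and integral is justified by the integrable bound $-\log(1-\varrho^2)\le\log(V(\mathbf x)/\sigma_\varepsilon^2)$.

By the Schur product theorem, each $\varrho^{2j}$ is a bounded positive semidefinite kernel, so each integral on the right is nonnegative. Thus $F''\le0$, and $F(1)-F(0)\le F'(0)$. Summing over a permutation gives the last claim. ∎
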